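\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[mathscr]{eucal}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\env}{\bar{\delta}}

\begin{document}
\title{Dynamic Safety Margins Yield Control Barrier Functions Without a Virtual Reference Under a Sharp Acyclicity Condition}
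\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freire and Nicotra proved that a dynamic safety margin (DSM) is a control barrier function (CBF) for the plant augmented with a virtual reference. This paper gives a topological condition under which the augmentation can be removed. Consider a control-affine plant with $n$ states and $m$ inputs, and merge the channels of the DSM into one scalar margin. Suppose that, at each state, the nonempty superlevel sets of this margin in reference space have no reduced homology in degrees below $\min\{m,n-1\}$. For one input, it suffices that they be connected. We prove that the plant itself then has a scalar CBF that is positive at exactly those states for which some reference has positive margin. If the input set is convex and the margin has a linear decay rate, the resulting memoryless filter is continuous and safe on these states, without constraint qualifications. The condition is sharp in the sense that the result fails if any one degree is omitted. Explicit CBFs are given for margins that are log-concave in the reference. These cover linear plants with a fixed quadratic Lyapunov function, polyhedral input constraints, and any compact state constraint set.
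\end{abstract}

\section{Introduction}
A control barrier function (CBF) reduces safety to an affine inequality on the input \cite{ames}. The hard part is to find one for which the inequality can always be met with the available inputs. Freire and Nicotra \cite{source} obtained such functions from the dynamic safety margins (DSMs) of the explicit reference governor \cite{erg}. Their main theorem states that a DSM $\Delta(x,v)$ is a CBF for the system whose state consists of the plant state $x$ and a virtual reference $v$.

The enlarged state has a cost. The filter must initialize and store $v$, and must trade its velocity against the physical input. It also protects the pair $(x,v)$, so it may intervene at a state that has ample margin for another reference. The set of physical interest is the union, over all references, of the states with positive margin, and its natural certificate is the largest margin available at $x$. However, several references can attain this maximum, and their controllers can disagree. One may pass an obstacle on the left and another on the right. We show that such conflicts are excluded by a condition on the topology of the sets of good references, and we determine exactly which homological degrees the condition must involve.

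\subsection{Related Works}
In \cite{traj}, the theorem of \cite{source} is applied to trajectory-based DSMs, and in \cite{robust} it is extended to bounded disturbances. In \cite{nakano}, DSMs enter a CBF-based reference governor. All three keep the reference as a controller state. Passing from a state-reference set to its projection goes back, in discrete time, to \cite{moas}, where the barrier need not be differentiated. In \cite{jang}, a continuum of Lyapunov-based CBFs is handled by hybrid methods.

Unions of safe sets have also been studied directly. In \cite{viscosity}, the maximum of two CBFs is shown to be a CBF in the viscosity sense, a property that does not by itself provide a continuous feedback. Soft maxima are used in \cite{molnar,rabiee}. Closest to our question is \cite{safespace}, which obtains a continuous filter on a finite union by \emph{assuming} that the active CBFs share an input. Here the existence of a shared input is a conclusion. In \cite{desa}, Brockett-type necessary conditions for CBFs are derived from the Euler characteristic of the safe set. Our condition is sufficient, and it concerns sets of references.

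The tools we use are classical: a fixed point argument of Eilenberg--Montgomery type \cite{em}, Danskin's theorem \cite{danskin}, the patching and smoothing methods of \cite{artstein,lsw}, and density functions \cite{rantzer,blend}.

\subsection{Contributions}
\begin{itemize}
\item Under acyclicity below degree $\min\{m,n-1\}$, we strengthen the conclusion of \cite[Theorem 4]{source} from a CBF for the augmented system to a scalar CBF for the plant (Theorem~\ref{thm:main}). No state with positive margin is lost, and linear decay rates remain linear. The input set is any closed set, and the dimension of the reference is irrelevant.
\item For convex input sets and linear rates, the resulting filter is continuous and safe on the states with positive margin (Theorem~\ref{thm:policy}). The safety statement of \cite[Theorem 5]{source} assumes a constraint qualification and a Lipschitz policy. We need neither.
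\item For every $n$, $m$ and $0\le j<\min\{m,n-1\}$, we construct a DSM that violates the condition only in degree $j$ and whose reference cannot be eliminated, even at the price of a thin boundary layer (Theorem~\ref{thm:sharp}).
\item We give explicit CBFs for log-concave margins (Theorem~\ref{thm:logconcave}). For underactuated plants with an acyclic margin that increases strictly on a given level, we give one in closed form (Theorem~\ref{thm:finite}).
\end{itemize}
The condition is not claimed to be necessary for an individual DSM, and convergence to a target is not studied.

Section~\ref{sec:prelim} collects definitions and a fixed point lemma. Section~\ref{sec:main} proves the main theorem and its sharpness. Section~\ref{sec:explicit} contains the explicit constructions, Section~\ref{sec:summary} summarizes the design steps, and Section~\ref{sec:examples} revisits the examples of \cite{source}.

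\subsection{Notation}
Gradients are row vectors, and $\partial_x$ is the gradient in $x$. Smooth means $C^\infty$. Vector inequalities hold componentwise, and $s_+=\max\{s,0\}$. We write $\co$ for the convex hull and $S^j$ for the unit sphere of $\R^{j+1}$. The class $\cK$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.

\section{Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f$, $g$ locally Lipschitz. The constraints are $x\in\sX$ and $u\in\sU$, where both sets are nonempty and closed. For a differentiable $h$, we write $\dot h(x,u)=\partial_xh(x)\,(f(x)+g(x)u)$.

\subsection{Control Barrier Functions}
\begin{definition}
Let $h:\sD\to\R^{n_c}$ be $C^1$ on an open set, and let its \emph{safe set} $\{h\ge0\}$ be closed in $\R^n$. Then $h$ is a \emph{CBF with rate} $\alpha\in\cK$ if each $x$ in the safe set admits $u\in\sU$ with $\dot h_i(x,u)\ge-\alpha(h_i(x))$ for all $i$. If $\alpha(c)=\lambda c$, we speak of the \emph{linear rate} $\lambda$.
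\end{definition}

A $C^1$ map $h$ satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) if, at each point, there is a direction in which all channels that vanish there have positive derivative. The safe set of a CBF that satisfies the MFCQ is control invariant \cite[Theorem 3]{source}.

\begin{remark}
A scalar $C^1$ function with compact safe set whose gradient vanishes on its zero set is a CBF for some $\alpha$, whatever the dynamics. The definition is therefore informative only together with the MFCQ or a bound on the rate. For this reason, all our results track the rate.
\end{remark}

\subsection{Dynamic Safety Margins}
We use the setting of \cite{source}. Continuous maps $\bar x,\bar u$ assign an equilibrium to each reference $v\in\R^l$. A continuous controller $\pi(x,v)$, with $\pi(\bar x(v),v)=\bar u(v)$, stabilizes it. Put $f_\pi=f+g\pi$, and let the open set $\tilde\sD\subset\R^n\times\R^l$ be a state-reference region of attraction. Define
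\begin{align*}
\sV&=\{v\mid \bar x(v)\in\sX,\ \bar u(v)\in\sU\},\\
\tilde\sX&=\{(x,v)\mid x\in\sX,\ \pi(x,v)\in\sU,\ v\in\sV\}.
\end{align*}

\begin{definition}[\cite{source}]
A $C^1$ map $\Delta:\tilde\sD\to\R^{n_c}$ is a \emph{DSM} if $\tilde\sC=\{\Delta\ge0\}$ is a compact subset of $\tilde\sX$ and, for each $i$, $\partial_x\Delta_i f_\pi\ge0$ at all zeros of $\Delta_i$ in $\tilde\sD$.
\end{definition}

A DSM is \emph{Lyapunov-based} if $\Delta_i=\Gamma_i(v)-V(x,v)$, where $V(\bar x(v),v)=0$, and $V\ge0$ and $\partial_xVf_\pi\le0$ on $\tilde\sD$.

\begin{theorem}[{\cite[Theorem 4]{source}}]\label{thm:source}
Every DSM is a CBF for the system $\dot x=f(x)+g(x)u$, $\dot v=w$, with input $(u,w)\in\sU\times\R^l$.
\end{theorem}

\subsection{Acyclic Sets}
A nonempty open set $\sN\subset\R^l$ is \emph{acyclic below degree $d$} if its reduced singular homology satisfies $\tilde H_j(\sN;\mathbb Q)=0$ for $0\le j<d$. This is no restriction for $d=0$, and it means connected for $d=1$. Contractible sets qualify for every $d$.

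Let $\check H^j$ denote reduced Alexander cohomology with rational coefficients. We use three facts from \cite[Sections 6.6 and 6.9]{spanier}.
\begin{itemize}
\item On open subsets of $\R^l$, $\check H^j$ is the dual of $\tilde H_j$.
\item For a compact subset of $\R^l$, $\check H^j$ is the direct limit of the groups of its open neighborhoods.
\item (Vietoris--Begle) If all fibers of a continuous surjection between compact metric spaces have $\check H^j=0$ for $j<k$, then it induces isomorphisms on $\check H^j$ for $j<k$.
\end{itemize}
They give the following variant of the fixed point theorem of \cite{em}. We include the standard proof because the range of degrees matters.

\begin{lemma}\label{lem:fixed}
Let $Q$ be a nonempty compact convex set of dimension at most $d$, let $\sM\subset\R^l$ be compact, and let $G\subset Q\times\sM$ be closed. Suppose that each section $\{v\mid(e,v)\in G\}$, $e\in Q$, is nonempty and has arbitrarily small open neighborhoods in $\R^l$ that are acyclic below degree $d$. Then, for every continuous $\varphi:\sM\to Q$, there is $v\in\sM$ with $(\varphi(v),v)\in G$.
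\end{lemma}
\begin{proof}
Let $k=\dim Q$. The case $k=0$ is immediate. Otherwise, choose affine coordinates in which $Q\subset\R^k$ contains $0$ in its interior. Put $G_0=G\cap(\partial Q\times\sM)$.

By the first two facts, every section has $\check H^j=0$ for $j<k$. By the third, the projections $G\to Q$ and $G_0\to\partial Q$ induce isomorphisms on $\check H^{k-1}$. Hence $\check H^{k-1}(G)=0$, while the map $p:G_0\to\R^k\setminus\{0\}$, $p(e,v)=e$, is nonzero on $\check H^{k-1}$.

If the conclusion fails, then $e-\varphi(v)$ has no zero on $G$. For $t\in[0,1)$, the point $t\varphi(v)$ is interior to $Q$, so $e-t\varphi(v)$ has no zero on $G_0$. Thus $p$ is homotopic in $\R^k\setminus\{0\}$ to a map that extends to $G$. It must then vanish on $\check H^{k-1}$, a contradiction.
\end{proof}

\section{From Dynamic Safety Margins to Barrier Functions for the Plant}\label{sec:main}
This section removes the virtual reference, analyzes the resulting filter, and shows that no degree can be dropped from the hypothesis.

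\subsection{Eliminating the Reference}
We first merge the channels of a DSM. The following notion requires no differentiability in $v$.

\begin{definition}
A continuous $\delta:\R^n\times\R^l\to[0,\infty)$ is a \emph{scalar margin with rate} $\alpha\in\cK\cup\{0\}$ if $\tilde\sO=\{\delta>0\}$ is a bounded subset of $\tilde\sX$, the gradient $\partial_x\delta$ exists and is continuous and bounded on $\tilde\sO$, and
\begin{equation}\label{eq:rate}
\partial_x\delta\,f_\pi\ge-\alpha(\delta)\quad\text{on }\tilde\sO.
\end{equation}
\end{definition}
We count $\alpha=0$ as a linear rate.

\begin{lemma}\label{lem:scalar}
Let $\Delta$ be a DSM, and set $\delta=0$ outside $\tilde\sC$.
\begin{enumerate}
\item The choice $\delta=\prod_i\Delta_i$ on $\tilde\sC$ is a scalar margin with $\tilde\sO=\{\Delta>0\}$.
\item It has a linear rate if $\Delta$ satisfies the MFCQ and the functions $\xi_i=\partial_x\Delta_if_\pi$ are locally Lipschitz.
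\item If $\Delta$ is Lyapunov-based, then $\delta=\min_i\Delta_i$ on $\tilde\sC$ is a scalar margin with rate $0$ and $\tilde\sO=\{\Delta>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both functions are continuous because $\tilde\sC$ is a compact subset of the open set $\tilde\sD$ and they vanish on its boundary. Compactness also bounds their gradients in $x$.

1) On $\tilde\sO$, the left side of \eqref{eq:rate} equals $\xi=\sum_i\xi_i\prod_{j\ne i}\Delta_j$. This function is continuous on $\tilde\sC$ and nonnegative at the points of $\tilde\sC$ where $\delta=0$. So the supremum of $(-\xi)_+$ over $\tilde\sC\cap\{\delta\le c\}$ is bounded, nondecreasing in $c$, and tends to $0$ with $c$. As in \cite{source}, any class $\cK$ majorant is a rate.

2) Near a zero of $\Delta_i$, its full gradient is nonzero. Each nearby point is therefore within a constant multiple of $|\Delta_i|$ of the set $\{\Delta_i=0\}$, on which $\xi_i\ge0$. The Lipschitz property and compactness give $\lambda$ with $\xi_i\ge-\lambda\Delta_i$ on $\tilde\sC$ for all $i$. Hence $\xi\ge-n_c\lambda\delta$.

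3) On $\tilde\sO$ we have $\delta=\min_i\Gamma_i-V$, so $\partial_x\delta=-\partial_xV$.
\end{proof}

Given a scalar margin, define its envelope and the set of states with positive margin,
\begin{equation*}
\env(x)=\max_v\delta(x,v),\qquad \sO=\{x\mid\env(x)>0\}\subset\sX .
\end{equation*}
For $x\in\sO$ and $c>0$, define the reference sets
\begin{align*}
\sR(x,c)&=\{v\mid\delta(x,v)>c\},\\
\sM(x)&=\{v\mid\delta(x,v)=\env(x)\}.
\end{align*}
Let $L=\sup_{\tilde\sO}\|\partial_x\delta\|$. Each $\delta(\cdot,v)$ is $L$-Lipschitz on $\R^n$, and hence so is $\env$. The set $\sO$ is open and bounded. The sets $\sM(x)$ are nonempty, compact and uniformly bounded, and their graph is closed in $\sO\times\R^l$.

\begin{assumption}\label{ass:acyclic}
For all $x\in\sO$ and $0<c<\env(x)$, the set $\sR(x,c)$ is acyclic below degree $d=\min\{m,n-1\}$.
\end{assumption}

The proof rests on one observation. Perturbing the state tilts the function $\delta(x,\cdot)$, and the tilt exposes a chosen part of $\sM(x)$. That part then inherits acyclic neighborhoods.

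\begin{lemma}\label{lem:tilt}
Let Assumption~\ref{ass:acyclic} hold. For $x\in\sO$ and $e\in\R^n$, the set
\begin{equation*}
\sM_e=\argmin_{v\in\sM(x)}\ \partial_x\delta(x,v)\,e
\end{equation*}
has arbitrarily small open neighborhoods that are acyclic below degree $d$.
\end{lemma}
\begin{proof}
Put $c=\env(x)$ and $p(v)=\partial_x\delta(x,v)$, and let $s$ be the minimum of $p(v)e$ on $\sM(x)$. Let $\sN\supset\sM_e$ be open. By compactness, there is $s'>s$ such that
\begin{equation}\label{eq:gap}
p(v)e>s'\quad\text{for all }v\in\sM(x)\setminus\sN .
\end{equation}
For small $t>0$, put $\sN_t=\sR(x-te,\,c-ts')$. By Assumption~\ref{ass:acyclic}, it suffices to show that $\sM_e\subset\sN_t\subset\sN$ for small $t$.

Uniformly in $v\in\sM_e$, we have $\delta(x-te,v)=c-ts+o(t)$. This gives the first inclusion.

If the second fails, there are $t_k\downarrow0$ and $v_k\in\sN_{t_k}\setminus\sN$. Since $\tilde\sO$ is bounded, we may assume $v_k\to v\notin\sN$. Continuity gives $\delta(x,v)\ge c$, so $v\in\sM(x)$. Because $\delta(x,v_k)\le c$,
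\begin{equation*}
\delta(x,v_k)-\delta(x-t_ke,v_k)<t_ks'.
\end{equation*}
For large $k$, the segment joining the two arguments lies in $\tilde\sO$. Dividing by $t_k$ and using the mean value theorem, we obtain $p(v)e\le s'$ in the limit. This contradicts \eqref{eq:gap}.
\end{proof}

\begin{proposition}[\bf Best references share an input]\label{prop:share}
Let Assumption~\ref{ass:acyclic} hold, and let $x\in\sO$. There is $u\in\co\sU$ such that, for all $v\in\sM(x)$,
\begin{equation}\label{eq:share}
\partial_x\delta(x,v)\,(f(x)+g(x)u)\ge-\alpha(\env(x)).
\end{equation}
If $m<n$, there is $v^*\in\sM(x)$ such that, for all $v\in\sM(x)$,
\begin{equation}\label{eq:nash}
\partial_x\delta(x,v)f_\pi(x,v^*)\ge\partial_x\delta(x,v^*)f_\pi(x,v^*).
\end{equation}
\end{proposition}
\begin{proof}
The set $W=\co\{f_\pi(x,v)\mid v\in\sM(x)\}$ is compact and is contained in $f(x)+g(x)\co\sU$. In particular, $\dim W\le m$. We distinguish three cases.
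\begin{itemize}
\item If $m<n$, let $\varphi(v)=f_\pi(x,v)$ and $Q=W$.
\item If $m\ge n$ and $0\notin W$, choose a linear functional $\ell$ that is positive on $W$. Let $\varphi(v)=f_\pi(x,v)/\ell(f_\pi(x,v))$ and $Q=\co\varphi(\sM(x))$. Then $Q$ lies in the hyperplane $\{\ell=1\}$.
\item If $m\ge n$ and $0\in W$, some $u\in\co\sU$ gives zero velocity, and \eqref{eq:share} holds.
\end{itemize}
In the first two cases, $\dim Q\le d$. The set $G=\{(e,v)\mid e\in Q,\ v\in\sM_e\}$ is closed, so Lemmas~\ref{lem:fixed} and~\ref{lem:tilt} give $v^*\in\sM_{\varphi(v^*)}$. Since $\varphi(v^*)$ is a positive multiple of $f_\pi(x,v^*)$, this is \eqref{eq:nash}. Together with \eqref{eq:rate} at $(x,v^*)$, it gives \eqref{eq:share} for $u=\pi(x,v^*)$.
\end{proof}

Inequality \eqref{eq:nash} says that the controller of one best reference serves every other best reference at least as well as it serves its own. We can now state the main result.

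\begin{theorem}[\bf DSMs yield CBFs for the plant]\label{thm:main}
Let $\delta$ be a scalar margin with rate $\alpha$ that satisfies Assumption~\ref{ass:acyclic}, and let $\epsilon>0$.
\begin{enumerate}
\item There are smooth maps $\Psi:\sO\to\R$ and $\mu:\sO\to\co\sU$ such that $\partial_x\Psi$ is bounded and, on $\sO$,
\begin{gather}
\env\le\Psi\le(1+\epsilon)\env,\label{eq:approx}\\
\dot\Psi(x,\mu(x))\ge-\alpha(\Psi(x))-\epsilon\Psi(x).\label{eq:psirate}
\end{gather}
\item Let $\sC$ be the closure of $\sO$ or, if $\delta$ comes from a DSM by Lemma~\ref{lem:scalar}, the projection of $\tilde\sC$ onto $\R^n$. The plant \eqref{eq:sys} has a CBF $h:\R^n\to\R$ with
\begin{equation*}
\{h\ge0\}=\sC,\qquad\{h>0\}=\sO,\qquad h=\Psi^2\text{ on }\sO.
\end{equation*}
If $\delta$ has linear rate $\lambda$, then $h$ has linear rate $2(\lambda+\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
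Put $\nu=\epsilon\env/3$, which is continuous and positive on $\sO$.

\emph{Step 1: the feedback.} For $x\in\sO$, take $u_x\in\co\sU$ from Proposition~\ref{prop:share}. For all $y$ near $x$ and all $v\in\sM(y)$,
\begin{equation}\label{eq:local}
\partial_x\delta(y,v)(f(y)+g(y)u_x)>-\alpha(\env(y))-\nu(y).
\end{equation}
Indeed, violating pairs $(y_k,v_k)$ with $y_k\to x$ would accumulate at some $(x,v)$ with $v\in\sM(x)$, contradicting \eqref{eq:share}. Combine the constants $u_x$ by a smooth, locally finite partition of unity subordinate to these neighborhoods. This defines a smooth $\mu:\sO\to\co\sU$. Since \eqref{eq:local} is affine in the input, it holds with $\mu(y)$ in place of $u_x$ for all $y\in\sO$. Write $b=f+g\mu$.

By Rademacher's theorem, $\env$ is differentiable at almost every $y\in\sO$. At such a point, and for $v\in\sM(y)$, the function $\env-\delta(\cdot,v)$ has a minimum, so $\partial_x\env(y)=\partial_x\delta(y,v)$. Hence
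\begin{equation}\label{eq:ae}
\partial_x\env\;b\ge-\alpha(\env)-\nu\quad\text{almost everywhere on }\sO.
\end{equation}

\emph{Step 2: smoothing.} Let $\omega_r\ge0$ be a mollifier supported in the ball of radius $r$, and put $\psi_r=\env*\omega_r+Lr$. Then
\begin{equation*}
0\le\psi_r-\env\le2Lr,\qquad\|\partial_x\psi_r\|\le L.
\end{equation*}
If the ball of radius $r$ about $x$ lies in $\sO$, then \eqref{eq:ae} bounds $\partial_x\psi_r(x)b(x)$ from below by
\begin{equation*}
-\!\int\!\omega_r(x-y)\big[\alpha(\env(y))+\nu(y)+L\|b(x)-b(y)\|\big]dy.
\end{equation*}
As $r\to0$, this tends to $-\alpha(\env(x))-\nu(x)$, uniformly on compact subsets of $\sO$.

Let $\{\chi_i\}_{i\ge1}$ be a smooth, locally finite partition of unity on $\sO$ with compact supports. Choose $r_i$ so small that, on the support of $\chi_i$,
\begin{gather*}
\partial_x\psi_{r_i}\,b\ge-\alpha(\env)-2\nu,\\
2Lr_i\,(1+\|\partial_x\chi_i\|)(1+\|b\|)\le2^{-i}\nu .
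\end{gather*}
Set $\Psi=\sum_i\chi_i\psi_{r_i}$. Then $0\le\Psi-\env\le\nu$, which gives \eqref{eq:approx}. Since $\sum_i\partial_x\chi_i=0$,
\begin{equation*}
\partial_x\Psi=\sum_i\chi_i\,\partial_x\psi_{r_i}+\sum_i(\psi_{r_i}-\env)\,\partial_x\chi_i .
\end{equation*}
Therefore $\|\partial_x\Psi\|\le L+\nu$ and $\partial_x\Psi\,b\ge-\alpha(\env)-3\nu$. As $\env\le\Psi$ and $\alpha$ is nondecreasing, \eqref{eq:psirate} follows.

\emph{Step 3: the CBF.} Extend $\Psi$ by zero. For $x\notin\sO$, \eqref{eq:approx} gives $\Psi(y)\le(1+\epsilon)L\|y-x\|$, so $\Psi^2$ has zero derivative at $x$. On $\sO$, its gradient $2\Psi\partial_x\Psi$ tends to zero at the boundary. Thus $\Psi^2$ is $C^1$ on $\R^n$.

The set $\sC$ is closed and contains $\sO$. Choose a smooth $\zeta\ge0$ whose zero set is $\sC$, and put $h=\Psi^2-\zeta$. This function has the stated level sets. On $\sC\setminus\sO$, both $h$ and its gradient vanish, so any input satisfies the CBF inequality. On $\sO$, \eqref{eq:psirate} gives
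\begin{equation*}
\dot h(x,\mu(x))\ge-\hat\alpha(h(x)),\quad\hat\alpha(c)=2\sqrt c\,\alpha(\sqrt c)+2\epsilon c,
\end{equation*}
and $\hat\alpha\in\cK$. Since $\dot h$ is affine in $u$ and $\mu(x)\in\co\sU$, some $u\in\sU$ satisfies the same inequality. If $\alpha(c)=\lambda c$, then $\hat\alpha(c)=2(\lambda+\epsilon)c$.
\end{proof}

\begin{remark}
For a linear rate, Assumption~\ref{ass:acyclic} is needed only near $\partial\sO$. Suppose it holds where $\env<c_0$. Replace $\delta$ by $\sigma\circ\delta$, where $\sigma$ is $C^1$, concave, strictly increasing on $[0,c_0]$ and constant afterwards, with $\sigma(0)=0$. This preserves $\sO$, and it preserves the rate because $c\,\sigma'(c)\le\sigma(c)$. Where $\env<c_0$, the proof of \eqref{eq:share} uses only nearby states. Elsewhere, the gradients in \eqref{eq:share} vanish. So the theorem holds for $\sigma\circ\delta$.
\end{remark}

\begin{remark}
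One can also eliminate part of a reference $v=(v',v'')$. The proof uses nothing about equilibria, so it applies to the product margin with state $(x,v')$ and $\dot v'=0$. If the superlevel sets in $v''$ are acyclic below degree $m$, it yields a CBF for the plant augmented with $v'$ alone. When nothing is eliminated, the hypothesis is void, and we recover a scalar version of Theorem~\ref{thm:source}.
\end{remark}

\subsection{Memoryless Optimization-based Policy}
Given a continuous nominal controller $\kappa$ and a gain $\gamma$, consider
\begin{equation}\label{eq:filter}
\beta(x)=\argmin_{u\in\sU}\big\{\|u-\kappa(x)\|^2\ \big|\ \dot h(x,u)\ge-\gamma h(x)\big\}.
\end{equation}
This problem has $m$ variables and one barrier constraint. It is a quadratic program if $\sU$ is polyhedral. For convex $\sU$ and a margin with linear rate $\lambda$, Theorem~\ref{thm:main} supplies the data of the next result, with $\gamma_0=2(\lambda+\epsilon)$.

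\begin{theorem}[\bf Memoryless filter]\label{thm:policy}
Let $\sU$ be convex. Let $h:\R^n\to\R$ be $C^1$ with $\{h>0\}=\sO$, and let $\mu:\sO\to\sU$ be continuous with $\dot h(x,\mu(x))\ge-\gamma_0h(x)$, where $\gamma_0\ge0$. For every $\gamma>\gamma_0$:
\begin{enumerate}
\item The policy $\beta$ is well defined and continuous on $\sO$.
\item From every $x(0)\in\sO$, a closed-loop solution exists. Every maximal solution is defined for all $t\ge0$ and stays in $\sO\subset\sX$.
\end{enumerate}
If $\kappa$ takes values in $\sU$ on a compact set $K\subset\sO$, then $\beta=\kappa$ on $K$ for all large $\gamma$.
\end{theorem}
\begin{proof}
The feasible set is closed and convex, and $\mu(x)$ satisfies the barrier constraint strictly. So the minimizer exists and is unique.

Let $x_k\to x\in\sO$. Comparison with $\mu(x_k)$ shows that $\beta(x_k)$ is bounded, and each limit point $u$ is feasible at $x$. For $s\in(0,1]$, the input $(1-s)\beta(x)+s\mu(x)$ satisfies the barrier constraint strictly at $x$, so it is feasible at $x_k$ for large $k$. Its cost at $x$ is therefore at least that of $u$. Letting $s\to0$ gives $u=\beta(x)$, which proves continuity.

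Solutions exist by Peano's theorem, and they satisfy $h(x(t))\ge e^{-\gamma t}h(x(0))$. On bounded time intervals they remain in a compact subset of $\sO$, so they extend to all $t\ge0$. For the last claim, take $\gamma\ge\max_{x\in K}[-\dot h(x,\kappa(x))/h(x)]$.
\end{proof}

The theorem does not assert uniqueness of solutions, and it does not cover the states in $\sC\setminus\sO$, which have zero margin. Theorem~\ref{thm:finite} gives a closed safe set with regular boundary under additional hypotheses.

\subsection{Sharpness of the Condition}
Theorem~\ref{thm:main} shows that homology in degrees $\min\{m,n-1\}$ and higher is harmless. Each lower degree can, on its own, prevent the elimination.

\begin{theorem}[\bf Every degree is needed]\label{thm:sharp}
Let $0\le j<\min\{m,n-1\}$. There are a linear plant with $n$ states and $m$ inputs, a compact $\sX$, a box $\sU$, and a smooth scalar DSM $\Delta$ satisfying the MFCQ, such that $\delta=\Delta_+$ has rate $0$ and each nonempty $\sR(x,c)$ is contractible or homotopy equivalent to $S^j$. Moreover, there is a compact $K\subset\sO$ for which none of the following exists:
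\begin{enumerate}
\item a locally Lipschitz feedback, defined on an open set, whose solutions from $K$ all exist and stay in $\sX$ for $t\ge0$;
\item a CBF for the plant with a linear rate and $K\subset\{h>0\}\subset\sX$;
\item a CBF for the plant that satisfies the MFCQ and $K\subset\{h\ge0\}\subset\sX$.
\end{enumerate}
The CBFs may have any number of channels.
\end{theorem}
\begin{proof}
\emph{The DSM.} Let $l=j+1$ and $x=(y,z,\xi)\in\R^l\times\R\times\R^{n-l-1}$, with
\begin{equation*}
\dot y=-y+(u_1,\dots,u_l),\qquad\dot z=-z,\qquad\dot\xi=-\xi .
\end{equation*}
Take $\sU=[-2,2]^m$, $\bar x(v)=(v,0,0)$, $\pi(x,v)=\bar u(v)=(v,0)$ and $\tilde\sD=\R^n\times\R^l$. The function
\begin{equation*}
V(x,v)=\|y-(1-z)v\|^2+\tfrac18z^2+\|\xi\|^2
\end{equation*}
satisfies $\partial_xVf_\pi=-2V$. Let $\Gamma(v)=\frac14-(\|v\|-1)^2$ for $\|v\|\ge\frac14$, and extend it to a smooth function that is negative for $\|v\|<\frac14$. Put $\Delta=\Gamma-V$.

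On $\tilde\sC$ we have $\frac12\le\|v\|\le\frac32$ and $V\le\frac14$. So $\tilde\sC$ is compact, and $\pi\in\sU$ on it. Since $(r-1)^2+r^2\ge\frac12$ for all $r$, we have $\Delta(0,v)<0$ for all $v$. The projection of $\tilde\sC$ therefore lies in a shell
\begin{equation*}
\sX=\{x\mid r_0\le\|x\|\le r_1\},\qquad r_0>0 .
\end{equation*}
If $(x,v)\in\tilde\sC$, then $(\bar x(v),v)\in\tilde\sC$, and so $v\in\sV$. Thus $\Delta$ is a DSM, and $\Delta_+$ has rate $0$.

Consider a zero of $\Delta$. If $V>0$ there, then $\partial_x\Delta f_\pi>0$. If $V=0$, then the gradient of $V$ vanishes and $\|v\|\in\{\frac12,\frac32\}$, where the gradient of $\Gamma$ does not. Hence the MFCQ holds.

\emph{The reference sets.} Write $v=r\theta$ with $r\ge0$ and $\theta\in S^j$. For $c>0$, the inequality $\Delta>c$ is equivalent to
\begin{equation*}
a_2r^2-(2+q^\top\theta)r+a_0<0,
\end{equation*}
where $a_2=1+(1-z)^2$, $q=2(1-z)y$ and $a_0=\frac34+c+V(x,0)>0$. The ray through $\theta$ meets $\sR(x,c)$ exactly when $2+q^\top\theta>2\sqrt{a_0a_2}$. It then does so in an interval with midpoint $(2+q^\top\theta)/(2a_2)$. Contracting these intervals to their midpoints deforms $\sR(x,c)$ onto a copy of
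\begin{equation*}
\{\theta\in S^j\mid q^\top\theta>2\sqrt{a_0a_2}-2\}.
\end{equation*}
This set is empty, a contractible cap, or all of $S^j$.

\emph{The obstruction.} Let $K=\{(y,1-\|y\|,0)\mid\|y\|\le1\}$. Choosing $v\in S^j$ with $y=\|y\|v$ gives $\Delta\ge\frac18$, so $K\subset\sO$. Let $b$ be a locally Lipschitz vector field on an open set containing $K$, with
\begin{equation}\label{eq:near}
\dist\big(b(x),\,f(x)+g(x)\R^m\big)\le r_0/4 .
\end{equation}
We claim that its solutions from $K$ cannot all exist and stay in $\sX$ for $t\ge0$. Suppose that they do. By \eqref{eq:near},
\begin{equation*}
\|(z,\xi)(t)\|\le e^{-t}|z(0)|+r_0/4 .
\end{equation*}
Let $Y_t(y)$ be the $y$-component, at time $t$, of the solution from $(y,1-\|y\|,0)$. For $\|y\|=1$ we have $z(0)=0$, so $\|x(t)\|\ge r_0$ forces $Y_t(y)\ne0$. Thus $Y_t$ is a homotopy that starts at the identity of the unit ball and has no zero on its boundary. By invariance of the Brouwer degree, every $Y_t$ has a zero. If $e^{-t}<r_0/2$, the corresponding solution has $\|x(t)\|<r_0$. This contradiction proves the claim and excludes 1).

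Suppose $h$ is as in 2), with rate $\lambda$. Near each point of $\{h>0\}$, a constant input gives $\dot h_i>-(\lambda+1)h_i$ for all $i$. A partition of unity yields a smooth feedback with the same property. On bounded time intervals, its solutions stay in compact subsets of $\{h>0\}$. It is therefore a feedback as in 1).

Suppose $h$ is as in 3). At each point $x$ of the compact safe set, take an input $u_x$ from the CBF inequality and an MFCQ direction $e_x$ with $\|e_x\|\le r_0/4$. On a neighborhood of $x$, the channels that vanish at $x$ have positive derivative along $f+gu_x+e_x$, and the other channels are positive. Patching these fields gives a smooth $b$ that satisfies \eqref{eq:near} and $\partial_xh_i\,b>0$ wherever $h_i=0$. Its solutions cannot leave the safe set, contradicting the claim.
\end{proof}

In these examples Theorem~\ref{thm:source} applies, and each state of $K$ is safe under a constant input. Since $K$ is a compact subset of $\sO$, discarding a thin layer along $\partial\sO$ does not help.

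The obstruction can, however, be confined to a null set of initial states. The next result needs no topological hypothesis. It adapts the blending of controllers by density functions \cite{rantzer,blend}.

\begin{proposition}
Let $\sU$ be convex, let $f$, $g$, $\pi$ and $\kappa:\R^n\to\sU$ be $C^1$, and let $\delta$ be a scalar margin with a linear rate. For every compact $K\subset\sO$, there is a $C^1$ feedback $\mu:\sO\to\sU$, equal to $\kappa$ on $K$, whose solution from almost every state in $\sO$ stays in $\sO$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Since $\|\partial_x(\delta^2)\|\le2L\delta$, the gradient $\partial_x(\delta^2)$ is continuous everywhere. On $\sO$, define the $C^1$ functions
\begin{equation*}
\varrho=\int\delta^2\,dv,\qquad\bar\pi=\frac1\varrho\int\delta^2\pi\,dv\in\sU .
\end{equation*}
Let $\mu=\bar\pi+\chi(\kappa-\bar\pi)$, where $\chi:\sO\to[0,1]$ is smooth, has compact support, and equals $1$ on $K$. The field $b=f+g\mu$ is bounded by some $B$, and $\varrho(x)\le A\dist(x,\partial\sO)^2$ for some $A$.

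The field $\varrho b$ differs from $\int\delta^2f_\pi\,dv$ by a $C^1$ field with compact support in $\sO$. So \eqref{eq:rate} gives $\dv(\varrho b)\ge-\Lambda\varrho$ for some $\Lambda\ge0$. By Liouville's formula, the flow $\phi_t$ satisfies $\int_E\varrho\le e^{\Lambda t}\int_{\phi_t(E)}\varrho$ for each Borel set $E$ on which it is defined.

Fix $T>0$ and an integer $N$. For $0\le i<N$, let $E_i$ be the Borel set of states whose maximal existence time in $\sO$ lies in $(iT/N,(i+1)T/N]$. The set $\phi_{iT/N}(E_i)$ is within $BT/N$ of $\partial\sO$. Hence
\begin{equation*}
\sum_i\int_{E_i}\varrho\le Ne^{\Lambda T}A\,(BT/N)^2\operatorname{vol}(\sO).
\end{equation*}
Let $N\to\infty$. Since $\varrho>0$ on $\sO$, the states that exit by time $T$ form a null set. Taking the union over integer $T$ completes the proof.
\end{proof}

\section{Explicit Barriers and Lyapunov-based Margins}\label{sec:explicit}
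The function in Theorem~\ref{thm:main} is built from partitions of unity. In two cases it can be replaced by a formula. Call a scalar margin \emph{log-concave} if, for each $x$, the set $\{v\mid\delta(x,v)>0\}$ is convex and $\log\delta(x,\cdot)$ is concave on it. The sets $\sR(x,c)$ are then convex.

\begin{theorem}[\bf Log-concave margins]\label{thm:logconcave}
Let $\delta$ be a log-concave scalar margin with linear rate $\lambda$, and let $\eta>0$. Then
\begin{equation}\label{eq:explicit}
h(x)=\max_v\ e^{-\eta\|v\|^2}\delta(x,v)^2
\end{equation}
is $C^1$ on $\R^n$ and $\{h>0\}=\sO$. On $\sO$, the maximizer $v^*(x)$ is unique and continuous, and $\mu(x)=\pi(x,v^*(x))\in\sU$ satisfies $\dot h(x,\mu(x))\ge-2\lambda h(x)$.
\end{theorem}
\begin{proof}
The maximand $\psi$ has compact support, and $\partial_x\psi$ is continuous everywhere and zero outside $\tilde\sO$. For $x\in\sO$, the function $\log\psi(x,\cdot)$ is strictly concave on its convex domain. The maximizer is therefore unique, and hence continuous. For $x\notin\sO$, we have $\partial_x\psi(x,v)=0$ for all $v$. Danskin's theorem \cite{danskin} shows that $h$ is $C^1$, with gradient $\partial_x\psi(x,v^*(x))$ on $\sO$ and zero elsewhere. The inequality follows from \eqref{eq:rate}.
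\end{proof}

Evaluating \eqref{eq:explicit} is a convex problem in $v$. The constraints themselves need not be convex, as the next result shows.

Consider $\dot x=Ax+Bu$ with $\bar x(v)=G_xv$ and $\bar u(v)=G_uv$, where $G_x$ is injective. Let $\pi=G_uv-F(x-G_xv)$ and $V=\|x-G_xv\|_P^2$, where $\|e\|_P^2=e^\top Pe$ and $P\succ0$ is a Lyapunov matrix for $A-BF$. Let $\sU=\{u\mid a_i^\top u\le b_i,\ i=1,\dots,N\}$, and fix positive numbers $\sigma_i\ge\|P^{-1/2}F^\top a_i\|$. Define the thresholds
\begin{gather*}
\Gamma_{\sX}(v)=\inf_{y\notin\sX}V(y,v),\qquad\Gamma_{\sU}(v)=\big(s(v)_+\big)^2,\\
s(v)=\min_i\,(b_i-a_i^\top G_uv)/\sigma_i .
\end{gather*}

\begin{corollary}
For every compact $\sX$, the function $\delta=(\min\{\Gamma_{\sX},\Gamma_{\sU}\}-V)_+$ is a log-concave scalar margin with rate $0$. Hence Theorem~\ref{thm:policy} applies to \eqref{eq:explicit} for every $\gamma>0$.
\end{corollary}
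\begin{proof}
Both thresholds are continuous. Let $\delta(x,v)>0$ and $e=x-G_xv$. Then $V<\Gamma_{\sX}$ gives $x\in\sX$. Also $\|e\|_P<s(v)$, so $a_i^\top\pi\le a_i^\top G_uv+\sigma_i\|e\|_P<b_i$. The same conclusions hold at $(\bar x(v),v)$, where $V=0$. Thus $\tilde\sO\subset\tilde\sX$, and $\tilde\sO$ is bounded because $G_x$ is injective. The rate is $0$ because $\partial_xVf_\pi\le0$.

For fixed $x$ and $y$, the difference $V(y,v)-V(x,v)$ is affine in $v$. So $\Gamma_{\sX}-V$ is an infimum of affine functions of $v$, and it is concave whatever the shape of $\sX$. Next, $(s^2-\|e\|_P^2)^{1/2}$ is concave on the cone $\{s>\|e\|_P\}$ and increasing in $s$. Since $s(v)$ is concave and $e$ is affine in $v$, the function $(\Gamma_{\sU}-V)_+$ is log-concave. A minimum of log-concave functions is log-concave.
\end{proof}

The second formula is a soft maximum, similar to those of \cite{molnar,rabiee}. Proposition~\ref{prop:share} supplies the compatibility that makes it a valid CBF.

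\begin{theorem}[\bf Finitely many references]\label{thm:finite}
Let $m<n$, let $\delta$ be a scalar margin that satisfies Assumption~\ref{ass:acyclic}, and let $0<c<\max\env$. Suppose that $\partial_x\delta\,f_\pi>0$ whenever $\delta(x,v)=\env(x)=c$. For every $\epsilon>0$, there are references $v_1,\dots,v_N$ such that, for all large $q$,
\begin{equation}\label{eq:finite}
h(x)=\frac1N\sum_{i=1}^N\Big(\frac{\delta(x,v_i)}{c}\Big)^q-1
\end{equation}
is a CBF for \eqref{eq:sys} with a linear rate, satisfies the MFCQ, and
\begin{equation*}
\{\env\ge c+\epsilon\}\subset\{h\ge0\}\subset\{\env\ge c\}.
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eq:nash}, each $x$ in the compact set $\{\env=c\}$ has an input $u\in\sU$ with $\partial_x\delta(x,v)(f+gu)>0$ for all $v\in\sM(x)$. As in \eqref{eq:local}, a positive lower bound persists for nearby states and nearly maximizing references. A finite subcover gives a finite set $\sU_0\subset\sU$ and constants $a>0$ and $0<\tau<\min\{c,\epsilon\}$ with the following property. Whenever $|\env(x)-c|\le\tau$, some $u\in\sU_0$ satisfies
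\begin{equation*}
\partial_x\delta(x,v)(f+gu)\ge a\quad\text{for all $v$ with }\delta(x,v)\ge c-\tau .
\end{equation*}
Let $B$ bound $|\partial_x\delta\,(f+gu)|$ on $\tilde\sO\times\sU_0$. By uniform continuity, choose the $v_i$ so that $\max_i\delta(\cdot,v_i)\ge\env-\tau/2$. For $q\ge2$, the function $h$ is $C^1$.

If $h(x)\ge0$, then some $\delta(x,v_i)\ge c$. If $\env(x)\ge c+\tau$, then $h(x)\ge(1+\frac{\tau}{2c})^q/N-1$, which is positive for large $q$. This proves the inclusions, and it shows that $c\le\env<c+\tau$ on $\{h=0\}$. At such a point, the input above gives
\begin{equation*}
\dot h(x,u)\ge\frac{q}{Nc}\Big[a-NB\Big(1-\frac\tau c\Big)^{q-1}\Big]>0
\end{equation*}
for large $q$. So the MFCQ holds. Finally, the continuous function $\max_{u\in\sU_0}\dot h(\cdot,u)$ is positive near $\{h=0\}$. On the rest of the compact safe set, it is bounded and $h$ is bounded away from zero. A large linear rate therefore suffices.
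\end{proof}

\begin{remark}
For the margin of Lemma~\ref{lem:scalar}.3, the strictness hypothesis holds under two conditions. First, $\partial_xVf_\pi<0$ for $x\ne\bar x(v)$. Second, $\min_i\Gamma_i$ has a positive directional derivative, in some direction, wherever it equals $c$. Indeed, the gradient of $V$ vanishes at $x=\bar x(v)$, so the second condition prevents $v$ from being a maximizer there.
\end{remark}

\section{Synthesis Summary}\label{sec:summary}
Starting from a DSM, one forms a scalar margin by Lemma~\ref{lem:scalar} and examines its superlevel sets in the reference. If they are acyclic below degree $\min\{m,n-1\}$, Theorem~\ref{thm:main} guarantees a CBF for the plant. Under the hypotheses of Section~\ref{sec:explicit}, one can use \eqref{eq:explicit} or \eqref{eq:finite} in the filter \eqref{eq:filter}. No initial reference or navigation field has to be chosen. If the condition fails, Theorem~\ref{thm:sharp} shows that the plant may have no suitable CBF, while the augmented design of \cite{source} remains available.

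\section{Examples}\label{sec:examples}
We verify analytically that the reference can be eliminated in both examples of \cite{source}. In each case we use the margin $\delta=\min_i\Delta_i$ of Lemma~\ref{lem:scalar}, which has rate $0$.

\subsection{Anthill System}
The plant $\dot x=(x^2-1)x+u$ has $n=1$, so $d=0$ and Assumption~\ref{ass:acyclic} is void. Theorems~\ref{thm:main} and~\ref{thm:policy} apply without any analysis of the piecewise threshold computed in \cite{source}.

\subsection{Overhead Crane}
Here $n=4$ and $m=l=1$. Write $x_1$ for the gantry position. The Lyapunov function of \cite{source} has the form $V=E(x)+\frac12k_p(x_1-v)^2$, with $E\ge0$ independent of $v$. Three thresholds are constant, and the others are
\begin{align*}
\Gamma_1&=\tfrac12k_p(v-x_{\min})|v-x_{\min}|,\\
\Gamma_2&=\tfrac12k_p(x_{\max}-v)|x_{\max}-v|,\\
\Gamma_5&=k_5\,(p_{\max}-v)|p_{\max}-v|,
\end{align*}
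where $p_{\max}\ge x_{\max}$ and $0<k_5<k_p/2$. A positive margin forces $v\in(x_{\min},x_{\max})$. On this interval, each threshold is a polynomial of degree at most two whose coefficient of $v^2$ is at most $k_p/2$. So every channel $\Gamma_i-V$ is concave in $v$, and $\delta$ is log-concave. By Theorems~\ref{thm:logconcave} and~\ref{thm:policy}, the barrier \eqref{eq:explicit} gives a continuous memoryless filter that is safe on $\sO$ for every $\gamma>0$.

The MFCQ fails for this DSM, because $\Delta_1$ and its gradient both vanish at $(\bar x(x_{\min}),x_{\min})$. The example thus lies outside the hypotheses of the safety statement in \cite[Theorem 5]{source}, but within ours.

\section{Conclusion}
A DSM yields a CBF for the plant itself, with no loss of states of positive margin, whenever the reference sets of its scalar margin are acyclic below degree $\min\{m,n-1\}$. None of these degrees can be omitted. We have not settled whether it suffices to impose the condition on the sets $\{v\mid\Delta(x,v)>0\}$ alone, which would make it independent of how the channels are merged. Extending the result to the robust DSMs of \cite{robust} is also left open.

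\end{document}
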